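\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\title{Frozen hubs and finite storage capacity in the zero-temperature dynamics of scale-free Hopfield networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section*{Abstract}

Replica and mean-field calculations suggest that hubs make the storage capacity of a sparse Hopfield network very large, or unbounded. We show that Hopfield's retrieval dynamics behaves differently. We study asynchronous zero-temperature updating with $p$ patterns on uncorrelated sparse random graphs, taking the limit of large size at fixed time and fixed $p$. Weakly connected neurons align with a hub before it is updated and then hold it in place, whether it is right or wrong. We prove three consequences. First, for every power-law degree distribution with exponent $\gamma>2$ and all large $p$, the overlap with a pattern never exceeds $1+O(\log p/\sqrt p)$ times its initial value. The capacity for error correction is thus finite even when the degree variance is infinite. Second, for arbitrary degree distributions of finite variance and for bounded times, correction of the degree-weighted error is lost on the scale $p_*=\frac\pi2(\langle k\rangle/\langle\sqrt k\rangle)^2$. Third, for power laws with a finite cutoff, we solve the dynamics exactly, uniformly in time, as $\gamma\to2$ and the cutoff grows. There $p_*$ is a sharp threshold, above which the error rate rises continuously along an explicit curve.

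\section*{Introduction}

An associative memory must complete a stored pattern from an imperfect cue. In the Hopfield model~\cite{Hop}, patterns are written into symmetric couplings by the Hebbian rule, and neurons are updated one at a time so as to lower an energy. On the fully connected network, replica theory predicts that retrieval works up to a critical number of patterns and then collapses~\cite{AGS}.

Measured brain networks are sparse and have broad degree distributions, with reported exponents close to two~\cite{Egu}. This raises the question of whether hubs can prevent the collapse. Simulations found that hubs keep their part of a pattern especially well~\cite{MM,Tor}. The replica-symmetric solution of P\'erez Castillo et al.~\cite{PC} involves the ratio $\langle k^2\rangle/\langle k\rangle$ and predicts that a retrieval phase always exists for $\gamma\le3$. A mean-field theory of majority-rule dynamics predicts a capacity that grows as a power of the size $N$ for $\gamma<5/2$~\cite{ZL}. Kim, Park and Kahng~\cite{KPK}, whose work is our starting point, argued by a replica calculation that as $\gamma\to2$ the capacity is greatly enhanced and the error rate grows gradually with the load. They compared this with asynchronous zero-temperature simulations started from a stored pattern.

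Much less is known rigorously. L\"owe and Vermet~\cite{LV} proved lower bounds on the error-free capacity for graphs with large degrees, including power-law graphs with $\gamma>3$. The dynamics is tractable on fully asymmetric networks~\cite{DGZ,NB}, because a neuron does not feel its own past. With symmetric couplings it does~\cite{GDM}, and the exact cavity equations then involve entire trajectories~\cite{KM,NB}. Recently, Zenari et al.~\cite{Zen} found a self-coupling proportional to the degree in the dynamical mean-field theory of heterogeneous rate networks. We know of no earlier rigorous result on long-time Hopfield retrieval with infinite degree variance.

This paper aims to determine what hubs do for the retrieval dynamics. A neuron of degree $k$ receives a signal of size at most $k$ from the pattern, and crosstalk noise of size $\sqrt{kp}$. On this count, large hubs should always be corrected. However, the hub also polarizes its neighbors, and they return a field of order
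\[
k\sqrt p\,\langle\sqrt k\rangle/\langle k\rangle
\]
in the direction of its own recent state. This reaction is proportional to $k$, like the signal, and it grows with the load. Once it exceeds the signal, no degree is large enough to overcome it.

The main results make this precise at zero temperature, with $N\to\infty$ taken first. Theorem~\ref{t1} shows that the capacity for error correction is finite for every $\gamma>2$, with bounds that are uniform in time and need no degree cutoff. Theorem~\ref{t2} identifies the scale of the capacity at bounded times for all degree distributions of finite variance. Theorem~\ref{t3} gives the exact threshold and error curve for power laws with a cutoff as $\gamma\to2$. The proofs are in the supporting information.

\section*{Results}
\subsection*{Model development}
\subsubsection*{Hopfield dynamics on a given network}

Let $\xi^1,\dots,\xi^p$, with $p\ge2$, be independent uniform patterns in $\{\pm1\}^N$. Each neuron of a graph $G_N$ has an independent Poisson clock of rate one. When the clock of $i$ rings, its state is updated to
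\begin{equation}\label{dyn}
S_i=\sgn\Big(\sum_{j\sim i}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_j\Big),\qquad \sgn 0=+1 .
\end{equation}
This is the random sequential rule of~\cite{KPK}, with one update per neuron per unit time on average. The initial state is a cue of overlap $\eps\in[0,1]$: independently for each $i$, $S_i(0)=\xi_i^1$ with probability $(1+\eps)/2$.

\subsubsection*{The ensemble of networks}

Let $P$ be a degree distribution with mean $K=\langle k\rangle\in(0,\infty)$, and put $Q(k)=kP(k)/K$. The graphs $G_N$ are independent of the patterns, cue and clocks. We assume that, in probability, their mean degree tends to $K$ and they converge locally to the Galton--Watson tree whose root has degree law $P$ and whose other vertices have degree law $Q$. The configuration model and the Chung--Lu model have these properties~\cite{vdH}.

\subsection*{Analytic solutions}
\subsubsection*{The order parameters}

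For $P(k)>0$, let $m_k(t)$ be the limit in probability, as $N\to\infty$, of the average of $\xi_i^1S_i(t)$ over the neurons of degree $k$. As in~\cite{KPK}, neurons are weighted by their connectivity, and the overlap and error rate are
\[
m(t)=\sum_kQ(k)m_k(t),\qquad n_e(t)=\frac{1-m(t)}2 .
\]
These limits exist whenever $\langle k^2\rangle<\infty$ (Section~\ref{s1}). For infinite variance their existence is part of Theorem~\ref{t1}. We also define
\begin{equation}\label{pstar}
\rho=\frac{\langle\sqrt k\rangle}{\langle k\rangle}=\sum_kQ(k)k^{-1/2},\qquad p_*=\frac{\pi}{2\rho^2},\qquad \alpha=\frac p{p_*}.
\end{equation}

\subsubsection*{The capacity is finite for every $\gamma>2$}

\begin{theorem}\label{t1}
Suppose that $\langle k\log k\rangle<\infty$ and $P(k\ge2)>0$. There are constants $p_0$ and $C$, depending only on $P$, such that for all $p\ge p_0$, $\eps\in[0,1]$ and $t\ge0$, the limits $m_k(t)$ exist and the following hold.
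\begin{itemize}
\item[(a)] For every degree $k$,
\[
|m_k(t)|\le\Big(1+\frac{C\log p}{\sqrt p}\Big)\eps .
\]
\item[(b)] For $k\ge C\log p$, the limiting fraction of neurons of degree $k$ that change state during $[0,t]$ is at most $C(k^{-1/2}+\eps p^{-1/2})$.
\end{itemize}
\end{theorem}

Thus, beyond a finite load, no cue has its overlap even doubled, at any time or in any degree class. This includes hubs with $k\gg p/\eps^2$, although their initial field has the correct sign with probability close to one.

\subsubsection*{The scale of the capacity}

\begin{theorem}\label{t2}
Fix $\eps\in(0,1]$ and $t\ge0$. Consider any sequence of pairs $(P,p)$ in which each $P$ has finite variance.
\begin{itemize}
\item[(a)] If $p/p_*\to0$, then $m(t)\to1-(1-\eps)e^{-t}$.
\item[(b)] If $p/p_*\to\infty$, then $\limsup m(t)\le\eps$.
\end{itemize}
\end{theorem}

The limit in (a) is the best possible, since a fraction $e^{-t}$ of the neurons has not yet been updated. The variances may diverge arbitrarily fast along the sequence.

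\subsubsection*{Threshold and error rate as $\gamma\to2$}

Call a sequence of degree distributions of finite variance \emph{hub-dominated} if $\rho\to0$ and
\begin{gather}
\lim_{D\to\infty}\limsup\ \rho^{-1}\sum_{k>D}Q(k)k^{-1/2}=0,\tag{H1}\\
Q(k\le\rho^{-8})\to0,\qquad Q\big(k>e^{\rho^{-3}}\big)=o(\rho^4).\tag{H2}
\end{gather}
Condition (H1) says that $\langle\sqrt k\rangle$ is carried by bounded degrees. Condition (H2) is used only for uniformity in time. The Methods section shows that power laws with a cutoff are hub-dominated when $\gamma\downarrow2$ and the cutoff tends to infinity, in any manner, at fixed minimum degree or at fixed mean degree.

\begin{theorem}\label{t3}
Fix $\eps\in(0,1]$ and $\theta\in(0,\infty)$. Along a hub-dominated sequence with $p/p_*\to\theta^2$,
\[
\sup_{t\ge0}\Big|\,m(t)-\min\big\{1-(1-\eps)e^{-t},\,m_\infty\big\}\Big|\longrightarrow0,
\qquad
m_\infty=\begin{cases}1,&\theta\le1,\\[3pt] \dfrac{\theta\eps}{\theta-1+\eps},&\theta>1.\end{cases}
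\]
\end{theorem}

Up to the load $p_*$, every cue of fixed positive overlap is completed. Above it, the long-time error rate is
\begin{equation}\label{err}
n_e=\frac{1-\eps}2\cdot\frac{\sqrt{p/p_*}-1}{\sqrt{p/p_*}-1+\eps},
\end{equation}
which rises continuously from zero to the error rate of the cue. For $P(k)\propto k^{-\gamma}$ on $1\le k\le k_{\max}$, with $(\gamma-2)\log k_{\max}\to\infty$,
\[
p_*\sim\frac{\pi}{2\zeta(3/2)^2(\gamma-2)^2}\approx\frac{0.23}{(\gamma-2)^2}.
\]
At $\gamma=2$, the factor $1/(\gamma-2)$ is replaced by $\log k_{\max}$.

\section*{Conclusion and Discussion}

Two qualitative predictions of~\cite{KPK} have dynamical counterparts. As $\gamma\to2$ the capacity diverges, and performance degrades gradually beyond it. At each fixed $\gamma>2$, however, the capacity for error correction is finite, and $p_*$ has no singularity at $\gamma=3$ or $5/2$. It is set by the weakly connected neurons, even when they hold a vanishing share of the synapses. Without isolated neurons, $1\le\langle\sqrt k\rangle\le\sqrt K$, so heterogeneity can raise $p_*$ from order $K$ to order $K^2$, and no further.

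The results also affect how simulations should be read. By Theorem~\ref{t1}(b) with $\eps=1$, hubs started from a stored pattern keep it at arbitrarily large loads. With $\eps=0$, the same statement says that they also keep a random configuration that was never stored. A small error rate in runs started from the pattern is therefore not evidence of memory.

Our bounds are uniform in time only after $N\to\infty$. They do not exclude further rearrangements on time scales that diverge with $N$, so they do not identify the final fixed point of a finite network. Theorems~\ref{t2} and~\ref{t3} concern the degree-weighted overlap and a cutoff that stays fixed as $N\to\infty$. We make no claim about equilibrium states or positive temperature, where a hub can eventually escape from its reaction field.

\section*{Methods}
\subsection*{Construction of scale-free networks}

Every power law with $\gamma>2$ satisfies the assumptions of Theorem~\ref{t1}. We check that two families are hub-dominated when $\gamma\ge2$, $\gamma\to2$ and the cutoff tends to infinity.

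\emph{Fixed minimum degree.} Let $P(k)\propto k^{-\gamma}$ for $k_{\min}\le k\le k_{\max}$. Then $Q(k)=k^{1-\gamma}/L$ with $L=\sum k^{1-\gamma}\to\infty$. Dominated convergence gives (H1) and
\[
\rho\sim L^{-1}\sum_{k\ge k_{\min}}k^{-3/2}.
\]
Also $Q(k\le\rho^{-8})=O(\log L/L)$. Put $D=e^{\rho^{-3}}$, so that $\log D\gg L^2$. If $k_{\max}>D$, then $L\ge c\min\{\log D,1/(\gamma-2)\}$, which forces $\gamma-2\ge c/L$. Hence $Q(k>D)\le Ce^{-c\log D/L}=o(\rho^4)$.

\emph{Chung--Lu networks of fixed mean degree.} Give each neuron an expected degree $w_0y$, where $y$ has density proportional to $y^{-\gamma}$ on $[1,y_{\max}]$ and $w_0$ makes the mean degree equal to $K$. With $L=\int_1^{y_{\max}}y^{1-\gamma}dy\to\infty$ we have $w_0\sim K/L$. Under $Q$, the degree is $1+\mathrm{Poisson}(w_0y)$, where $y$ has density $y^{1-\gamma}/L$. Since $(\gamma-2)L\le1$, we get $Q(1)\sim\log L/L$. The degrees $k\ge2$ contribute at most $CL^{-1}\int_0^\infty\min(w,w^{-1/2})\,dw/w=O(1/L)$ to $\rho$. So $\rho\sim\log L/L$ and (H1) holds. Condition (H2) follows as in the first family, using Poisson tail bounds. Here $p_*\sim\frac\pi2(L/\log L)^2$.

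\newpage
\begin{center}{\Large\bf Supporting information}\end{center}

\section{The dynamics on a tree}\label{s1}

\paragraph{Couplings.} Put $\sigma_i=\xi_i^1S_i$, $b_i=\xi_i^1/2$ and $J_{ij}=\xi_i^1\xi_j^1\sum_\mu\xi_i^\mu\xi_j^\mu$. Rule~\eqref{dyn} becomes $\sigma_i=\sgn(\sum_jJ_{ij}\sigma_j+b_i)$, with no ties. On a tree, the couplings, the $b_i$, the initial states and the clocks are all independent. Each coupling $J$ is $1$ plus a sum of $p-1$ fair signs. Thus $\E J=1$, $\E J^2=p$, and $J/\sqrt p$ is uniformly subgaussian and asymptotically standard normal. Given $|J|=a>0$, the coupling is positive with probability $(1+a/p)/2$. Therefore
\begin{equation}\label{even}
\E[Jf(J)]=\E[J^2f(J)]/p\in[-1,1]\qquad\text{for even $f$ with $|f|\le1$.}
\end{equation}

Write $q(Z)=\sup_z\Pp(z\le Z\le z+\lambda)$. The Kolmogorov--Rogozin inequality~\cite{Rog} states that $q(\sum Z_l)\le C(\sum(1-q(Z_l)))^{-1/2}$ for independent $Z_l$. If $|Z|$ has the law of $|J|$, then $q(Z)\le1-c$ for $\lambda=c\sqrt p$, uniformly in $p\ge2$. So a sum $F$ of $n$ independent variables of this kind satisfies
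\begin{equation}\label{KR}
\sup_z\Pp(|F-z|\le\omega)\le\frac{C(1+\omega/\sqrt p)}{\sqrt{n+1}},\qquad \E|F-\E F|\ge c\sqrt{np}.
\end{equation}
The second bound follows from the first for large $n$, and from $q(F)\le1-c$ for bounded $n\ge1$.

\paragraph{Branches.} We use the trajectory description of the dynamic cavity method~\cite{KM,NB}. A \emph{branch} consists of an edge with coupling $J$, its lower endpoint, called the \emph{head}, and the subtree below the head. The head has degree $k\sim Q$ and carries $k-1$ independent branches. An \emph{input} to a vertex is an integer-valued function of time added to its field. If the upper endpoint follows a trajectory $x(t)\in\{\pm1\}$, the head receives the input $Jx$, which is bounded by $p$.

To truncate a branch at depth $r\ge1$, prescribe the trajectories at distance $r$ from the head. Call the head \emph{decided} on $[0,t]$ if, for every input bounded by $p$, its trajectory on $[0,t]$ does not depend on this prescription. The probability $d_r(t)$ that it is undecided is nonincreasing in $r$. The dynamics is \emph{local} if $d_r(t)\to0$ for every $t$. In that case the dynamics on the infinite tree is well defined, and by local convergence it is the limit of the dynamics on $G_N$ over bounded times. Then $m_k(t)$ is the mean state of a vertex with $k$ branches. A uniformly chosen edge joins two independent subtrees, and $m(t)$ is the mean state of either endpoint.

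An undecided head requires a descending path of $r$ vertices that ring at decreasing times. Hence $d_r(t)\le(t\langle k^2\rangle/K)^r/r!$, and finite variance implies locality.

Everything below about a single branch applies both to the infinite branch, when the dynamics is local, and to truncated branches whose boundary never updates. Let $\sigma^x$ be the trajectory of the head under the input $Jx$, and $\sigma^\circ$ its trajectory with no input. Set
\[
Y^x=J\sigma^x,\qquad\varphi_x(t)=\E Y^x(t),\qquad m^\circ(t)=\E\sigma^\circ(t).
\]
We write $\pm$ for the constant trajectories. The response $Y^x(t)$ depends on $x$ only through its values at the rings of the head up to time $t$. At a ring $u$, a vertex with past trajectory $y$ receives the field $F^y(u)=\sum_lY_l^y(u)$ from its branches. For deterministic $y$, this is a sum of independent variables to which \eqref{KR} applies.

\begin{lemma}\label{mono}
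If $x\le x'$, then $Y^x\le Y^{x'}$. Moreover $\varphi_\pm=h\pm R$, where
\[
h(t)=\E\Big[\frac{J^2}p\cdot\frac{\sigma^+(t)+\sigma^-(t)}2\Big]\in[-1,1],\qquad R(t)=\E\big[|J|\,\ind\{\sigma^+(t)\ne\sigma^-(t)\}\big].
\]
\end{lemma}

\begin{proof}
Use induction on the depth. If the branches below the head are monotone, induction over the rings of the head shows that its trajectory is nondecreasing in its input. The input is $Jx$ and the output is multiplied by $J$, so $Y^x$ is nondecreasing in $x$ for either sign of $J$. This gives the formula for $R$. Changing $J$ to $-J$ exchanges $\sigma^+$ and $\sigma^-$, so \eqref{even} gives the formula for $h$.
\end{proof}

We call $h$ the signal and $R$ the reaction. Given the clock and initial state of a vertex, there are at most $2^j$ \emph{candidates} for its trajectory before its $(j+1)$-th ring. The expected number of pairs (ring, candidate) in $[0,T]$ is at most
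\[
\sum_j2^j\int_0^Te^{-u}\frac{u^j}{j!}\,du=e^T-1.
\]
Call the vertex \emph{$\omega$-sensitive} on $[0,T]$ if some input bounded by $\omega$ changes its trajectory there from the one with no input. This requires $|F^y(u)|\le\omega+1$ for some pair. By \eqref{KR}, a head of degree $k$ satisfies
\begin{equation}\label{sens}
\Pp(\omega\text{-sensitive on }[0,T])\le C(e^T-1)(1+\omega/\sqrt p)\,k^{-1/2}.
\end{equation}
Since $\sigma^\circ$ is independent of $J$, it follows that for every $x$,
\begin{equation}\label{crude}
|\varphi_x(t)-m^\circ(t)|=\big|\E[J(\sigma^x(t)-\sigma^\circ(t))]\big|\le C(e^t-1)\sqrt\alpha .
\end{equation}

Finally, the \emph{mirror image} of a branch has response $\bar Y^x=-Y^{-x}$. It is obtained by changing $J$ to $-J$. Mirroring all branches of a vertex, and negating its initial state, its $b$ and its input, negates its trajectory.

\section{Estimates that are uniform in time}

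The first lemma adapts the energy argument of~\cite{NNS} to a branch with a frozen parent.

\begin{lemma}\label{flips}
Suppose the dynamics is local, and let $A\le p/2$. Suppose that, with probability at least $\kappa$, a head stays at $+1$ on $[0,T]$ for every input bounded by $A$. Then for all $D,V\ge1$ and either sign,
\[
\Pp(\sigma^\pm\text{ flips more than $V$ times in }[0,T])\le\Pp(|J|>A)+\frac3\kappa\Big(Q(k>D)+\frac{2D\sqrt p}V\Big).
\]
\end{lemma}

\begin{proof}
Delete the isolated vertices of $G_N$ and consider the energy
\begin{equation}\label{H}
\mathcal H=-\sum_{\text{edges}}J_{ij}\sigma_i\sigma_j-\sum_ib_i\sigma_i .
\end{equation}
Each flip lowers it by at least $1$, and its range is at most $2\sum_{\text{edges}}(|J_{ij}|+1)$. By Fatou's lemma, the total number $\nu$ of flips of the root of the tree satisfies $\E[\nu;k\ge1]\le2K\sqrt p$. So an endpoint $j$ of an edge $(i,j)$ flips more than $V$ times with probability at most $Q(k>D)+2D\sqrt p/V$.

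The event in the hypothesis, for the subtree of $i$, is independent of $J$ and of the subtree of $j$. On that event, if $|J|\le A$, the vertex $j$ follows $\sigma^+$ on $[0,T]$. This proves the bound for $\sigma^+$ without the factor $3$. For $\sigma^-$, change $J$ to $-J$ and use $\Pp(J=-a)\le3\Pp(J=a)$ for $|a|\le p/2$.
\end{proof}

\begin{lemma}\label{ulln}
Take $n$ independent branches, some possibly mirrored, and let $\delta\in(0,1]$ and $V\ge1$. Suppose that each of $\sigma^+,\sigma^-$ flips more than $V$ times in $[0,T]$ with probability at most $\delta^2$. Then, with probability at least $1-C(V/\delta)e^{-c\delta^2n}$,
\[
\sup_{t\le T}|F^\pm(t)-\E F^\pm(t)|\le4\delta n\sqrt p .
\]
\end{lemma}

\begin{proof}
Fix the sign. Let $Z_l=Y_l^\pm$ if this process flips at most $V$ times in $[0,T]$, and $Z_l=0$ otherwise. The sum of $|J_l|$ over the discarded branches has mean at most $\delta n\sqrt p$. By Hoeffding's inequality for subgaussian variables, it is at most $2\delta n\sqrt p$ outside an event of probability $e^{-c\delta^2n}$. It remains to bound $|\sum(Z_l-\E Z_l)|$ by $\delta n\sqrt p$.

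Let $\nu_l(t)$ count the flips of $Z_l$ up to time $t$. The function $\sum_l\E[|J_l|\nu_l(t)]$ is continuous, nondecreasing and at most $Vn\sqrt p$. Divide $[0,T]$ into at most $17V/\delta$ intervals, on each of which it grows by at most $\delta n\sqrt p/16$. On such an interval $[u,u']$, put $B_l=2|J_l|\ind\{\nu_l(u')>\nu_l(u)\}$. For $t\in[u,u']$,
\[
\Big|\sum(Z_l-\E Z_l)(t)\Big|\le\Big|\sum(Z_l-\E Z_l)(u)\Big|+\Big|\sum(B_l-\E B_l)\Big|+\frac{\delta n\sqrt p}4 .
\]
Apply Hoeffding's inequality to the two sums and take a union bound over the intervals.
\end{proof}

\section{Freezing of the hubs}

In this section and the next, $P$ is fixed, constants may depend on $P$, and $p\ge p_0$ with $p_0$ large. Fix $k_0\ge2$ with $P(k_0)>0$. Call a branch \emph{dominant} if its head has degree $k_0$ and $|J|$ exceeds the sum of the absolute values of the other couplings of the head. Such a head takes the state $\sgn(Jx)$ at every ring. Bonds of this kind are familiar in zero-temperature dynamics~\cite{NNS,GNS}. By the central limit theorem,
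\[
\E[|J|;\text{dominant}]\ge c_2\sqrt p\qquad\text{for some }c_2\in(0,1].
\]
Put $u_0=c_2/16$, $c_0=c_2/4$, $c_1=c_2u_0/2$ and $\delta=c_1/16$.

\begin{lemma}\label{drift}
A branch and its mirror image both satisfy the following.
\begin{itemize}
\item[(a)] If $x=s\in\{\pm1\}$ on $(u,u')\subset[0,u_0]$, then $s(\varphi_x(u')-\varphi_x(u))\ge c_0\sqrt p\,(u'-u)$.
\item[(b)] For $t\ge u_0$, $\pm\varphi_\pm(t)\ge c_1\sqrt p$.
\end{itemize}
\end{lemma}

\begin{proof}
Both statements are invariant under mirroring. Dominant branches give $R(t)\ge c_2\sqrt p(1-e^{-t})$, so (b) follows from Lemma~\ref{mono}.

For (a), the response changes only if the head rings in $(u,u']$. With probability $(u'-u)e^{-u'}\ge(u'-u)/2$, it rings exactly once in $[0,u']$ and this ring lies in $(u,u']$. Condition on that ring time. Before it, the mean response is $\eps$. After it, the response is $J\sgn(Js+F)$, where $F$ is the rest of the field and is independent of $J$. Split this sign into its even and odd parts in $J$. By \eqref{even}, the even part contributes at most $1$ in absolute value to the mean. The odd part times $sJ$ is nonnegative, and equals $|J|$ on dominant branches. So $s$ times the conditional mean increment is at least $c_2\sqrt p-2$.

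The other cases with a ring in $(u,u']$ have probability at most $u_0(u'-u)$. Altogether, $s$ times the increment is at least $(u'-u)\big[(c_2\sqrt p-2)/2-2u_0\sqrt p\big]$, which gives (a).
\end{proof}

The next lemma is the key estimate. It improves the factor $k^{-1/2}$ in \eqref{sens} to $k^{-1}$, and its constant does not grow with $T$.

\begin{lemma}\label{hub}
Consider a vertex with a given initial state and $n$ independent branches, some possibly mirrored. Let $T\ge1$ and $V\ge2$. Suppose that each of $\sigma^+,\sigma^-$ flips more than $V$ times in $[0,T]$ with probability at most $\delta^2$. There are constants $C_1,C$, independent of $p,\eps,T,V$, such that for $n\ge C_1\log V$ and $\omega\ge0$,
\begin{align}
\Pp(\text{the vertex is $\omega$-sensitive on }[0,T])&\le C(1+\omega/\sqrt p)/n,\label{h1}\\
\Pp(\text{with no input it flips in }[0,T])&\le C(n^{-1/2}+\eps p^{-1/2}).\label{h2}
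\end{align}
\end{lemma}

\begin{proof}
Let $x$ be the trajectory with no input, and write $\Phi_y=\E F^y$ for deterministic $y$. For \eqref{h1} we may assume $\omega+1<c_1n\sqrt p/2$, since otherwise the bound is trivial. We must bound the probability that $|F^x(u)|\le\omega+1$ at some ring $u\le T$.

\emph{Step 1: rings before $u_0$.} For every $z$,
\[
\Pp(|F^y(u)-z|\le\sqrt p)\le\frac C{\sqrt n}\Big(1+\frac{(\Phi_y(u)-z)^2}{np}\Big)^{-1}.
\]
To see this, split the sum into halves. If $|\Phi_y(u)-z|\ge2\sqrt p$, one half must deviate from its mean by $|\Phi_y(u)-z|/4$. Apply Chebyshev's inequality to that half and \eqref{KR} to the other, and combine this with \eqref{KR} for the whole sum.

On a subinterval of $[0,u_0]$ where $y$ is constant, $\Phi_y$ is monotone with speed at least $c_0n\sqrt p$, by Lemma~\ref{drift}(a). The integral of the displayed bound over that subinterval is therefore at most $C/n$. Cover $[-\omega-1,\omega+1]$ by $C(1+\omega/\sqrt p)$ windows. The first $j+1$ ring times have joint density at most $1$. Integrate first over the last of them, and then sum over candidates and earlier rings. The probability that $|F^x(u)|\le\omega+1$ at a ring in $[0,u_0]$ is at most
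\[
\sum_{j\ge0}\frac{(2u_0)^j}{j!}\cdot\frac{C(1+\omega/\sqrt p)}n .
\]

\emph{Step 2: early flips stop before time $\delta$.} Outside an event of probability $Ce^{-cn^{1/3}}$, we have $|F^y(u)-\Phi_y(u)|\le n^{2/3}\sqrt p$ for every pair (ring, candidate) in $[0,u_0]$. Consider the margin
\[
g(u)=\frac{x(u)\Phi_x(u)}{n\sqrt p}.
\]
It starts at or above $-\eps/\sqrt p$, grows with speed at least $c_0$ between flips, and changes sign at a flip. A flip requires $g\le n^{-1/3}$, so it leaves $g\ge-n^{-1/3}$. Hence the first flip in $[0,u_0]$ occurs by time $(p^{-1/2}+n^{-1/3})/c_0$, and consecutive flips are at most $2n^{-1/3}/c_0$ apart. Four flips would need four rings in an interval of length $6n^{-1/3}/c_0$, which has probability at most $C/n$. So, for large $p_0$ and $C_1$, the trajectory $x$ equals a constant $s$ on $[\delta,u_0]$, outside an event of probability $C/n$.

\emph{Step 3: later times.} As long as $x$ stays at $s$, every branch whose head did not ring in $[0,\delta]$ has $Y_l^x=Y_l^s$. The others change the field by at most
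\[
2\sum_l|J_l|\,\ind\{\text{head $l$ rings in }[0,\delta]\},
\]
which is at most $4\delta n\sqrt p$ outside an event of probability $e^{-cn}$. By Lemmas~\ref{ulln} and~\ref{drift}(b),
\[
sF^x(t)\ge(c_1-8\delta)n\sqrt p=c_1n\sqrt p/2\qquad(u_0\le t\le T),
\]
outside an event of probability $CVe^{-cn}\le C/n$. So the vertex does not flip after $u_0$, and its field stays larger than $\omega+1$ in absolute value. This proves \eqref{h1}.

For \eqref{h2}, it remains to consider a first flip before $u_0$. By Lemma~\ref{drift}(a) and Chebyshev's inequality, its probability is at most
\[
\int_0^{u_0}\min\big\{1,\;n^{-1}(c_0u-\eps/\sqrt p)_+^{-2}\big\}\,du\le C(\eps p^{-1/2}+n^{-1/2}).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{t1}}

\paragraph{Locality.} With infinite variance the path count of Section~\ref{s1} diverges, so we use Lemma~\ref{hub} instead. Fix $T\ge1$. In this paragraph, constants may depend on $p$ and $T$. Flips occur only at rings, so Lemma~\ref{hub} applies to truncated branches with $V=T/\delta^2$.

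Consider a head with $n$ branches of depth $r$. Let $t\le T$ and $d=d_r(t)$, and let $U\sim\mathrm{Binomial}(n,d)$ count the branches that are undecided on $[0,t]$. If the head is undecided, it has a ring $u\le t$ such that some branch is undecided on $[0,u]$. This has probability at most $n\int_0^td_r(u)\,du$. For large $n$ we need two better bounds.

Suppose $nd\le1$. If the head is undecided, then $U\ge1$, and the vertex with only the decided branches is $(p+pU)$-sensitive. Sum over the set of undecided branches and use independence and \eqref{h1}. The probability is at most
\[
\Pp(U>n/2)+\sum_{1\le j\le n/2}\binom njd^j\,\frac{Cj}n\le Cd .
\]

Suppose $nd>1$, and put $\ell=e^2+\log n$. Then $\Pp(U>\ell nd)\le e^{-\ell}\le d$. If the head is undecided, the vertex with all $n$ branches and non-updating boundary is $(p+2pU)$-sensitive. So \eqref{h1} bounds the probability by $d+C(1+\ell nd)/n\le Cd\log n$.

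For every large $\Delta$ we conclude that
\[
d_{r+1}(t)\le\Delta\int_0^td_r(u)\,du+C\,d_r(t)\sum_{k>\Delta}Q(k)\log k .
\]
Choose $\Delta$ so that the last term is at most $d_r(t)/2$, and let $r\to\infty$. Gronwall's lemma gives $\lim_rd_r=0$ on $[0,T]$. The dynamics is therefore local.

\paragraph{Part (b).} Choose $A=C\sqrt p$ with $\Pp(|J|>A)\le\delta^2/2$. Consider the following event for a head and its first child: both have degree $k_0$, both start at $+1$, and their coupling exceeds $A$ plus the sum of the absolute values of all their other couplings in the subtree. Its probability is bounded below uniformly in $p\ge p_0$ and $\eps$. On this event both stay at $+1$ forever, under any input to the head bounded by $A$.

Lemma~\ref{flips}, with a large constant $D$, now shows that the hypothesis of Lemma~\ref{hub} holds with $V=C\sqrt p$, \emph{for every $T$}. Part (b) is then \eqref{h2}.

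\paragraph{Part (a).} Fix $T\ge\max(1,t)$. For an integer $a\in[0,p]$, let $\Psi_a$ be the random map that sends $x$ to the trajectory of the head on $[0,T]$ under the input $ax$. We record it together with the clock of the head, given which it is a map between finite sets. Let $\bar\Psi_a(x)=-\Psi_a(-x)$, and let $\Lambda(a)$ be the total variation distance between the laws of $\Psi_a$ and $\bar\Psi_a$.

Given $|J|=a$, the response of a branch is $a\Psi_a$ with probability $(1+a/p)/2$, and $a\bar\Psi_a$ otherwise. For the mirror image these probabilities are exchanged. So the two responses can be coupled, with the same value of $|J|$, to differ with conditional probability $(a/p)\Lambda(a)$.

Now take a vertex with $n$ branches. We pass from $\Psi_a$ to $\bar\Psi_a$ by negating $b$, negating the initial state and mirroring the branches one at a time. The first operation preserves the law, and the second costs $\eps$ in total variation. Mirroring branch $l$ changes the map only if the coupled responses differ and the vertex with the other $n-1$ branches is $(a+|J_l|)$-sensitive. Given $|J_l|$, these events are independent. Bound the probability of the second by \eqref{h1} when $n-1\ge C_1\log V$, and by $1$ otherwise. Since $\log V\le C\log p$, the total cost is at most
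\begin{equation}\label{tv}
\eps+\frac{C\log p}{\sqrt p}\Big(1+\frac a{\sqrt p}\Big)\Xi,\qquad
\Xi=\E\Big[\frac{|J|}{\sqrt p}\Big(1+\frac{|J|}{\sqrt p}\Big)\Lambda(|J|)\Big],
\end{equation}
uniformly in $n$. In particular, \eqref{tv} bounds $\Lambda(a)$. Substituting this into the definition of $\Xi$ gives
\[
\Xi\le C\eps+\frac{C\log p}{\sqrt p}\,\Xi ,
\]
so $\Xi\le2C\eps$ for $p\ge p_0$. Finally, $|m_k(t)|$ is the total variation distance between the state of a vertex with $k$ branches and its negative. It is bounded by \eqref{tv} with $a=0$. \qed

\section{Proof of Theorem~\ref{t2}(b)}

Here all constants are absolute. The idea is that the energy released by the dynamics must appear as reaction. For an edge $(i,j)$, let $\mathcal E(t)=\E[J\sigma_i(t)\sigma_j(t)]$.

\emph{Upper bound on $\mathcal E$.} Let $a_i=(\sigma_i^+(t)+\sigma_i^-(t))/2$, computed in the subtree of $i$, and define $a_j$ likewise. By monotonicity, $\sigma_i(t)=a_i$ whenever $a_i\ne0$. Hence
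\[
J\sigma_i\sigma_j\le Ja_ia_j+|J|\big(\ind\{a_i=0\}+\ind\{a_j=0\}\big).
\]
The product $a_ia_j$ is even in $J$, so \eqref{even} gives $\mathcal E(t)\le1+2R(t)$.

\emph{Lower bound on $\mathcal E$.} Let $W(t)$ be the total decrease of \eqref{H} caused by flips of the root up to time $t$. Dividing the energy balance on $G_N$ by the number of edges, and using Fatou's lemma, gives
\[
\mathcal E(t)\ge\frac2K\E[W(t);k\ge1]-2 .
\]
Suppose the root has degree $k$, initial state $s$ and first ring at $u\le1$. Its mean energy decrease at that ring is $2\E[(s(F^s(u)+b))_-]$. By Jensen's inequality in $b$, \eqref{KR} and \eqref{crude}, this is at least
\[
\E|F^s-\E F^s|-2|\E F^s|\ge c\sqrt{kp}-2k(1+Cu\sqrt\alpha).
\]
For $k\le4/\rho^2$ we have $k\le C\sqrt{kp/\alpha}$. So the bound is at least $c\sqrt{kp}/2$ when $\alpha$ is large and $u$ is below a small constant. These degrees contribute at least $\rho/2$ to the sum in \eqref{pstar}. Hence $\mathcal E(t)\ge c\sqrt\alpha\min(t,1)-2$. With the upper bound and Lemma~\ref{mono},
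\[
\pm\varphi_\pm(t)\ge c\sqrt\alpha\min(t,1)-3 .
\]

Fix $\eta>0$. By Chebyshev's inequality, a vertex of degree $k\ge\eta p$ flips before time $t$ with probability at most
\[
\int_0^t\min\big\{1,\ \eta^{-1}(c\sqrt\alpha\min(u,1)-3)_+^{-2}\big\}\,du\longrightarrow0 .
\]
For smaller degrees, mirror all $k$ branches by changing the signs of their couplings. The Hellinger affinity of $J$ and $-J$ is $\E\sqrt{1-J^2/p^2}\ge1-1/p$. So this costs at most $\sqrt{2k/p}$ in total variation, and $|m_k(t)|\le\eps+\sqrt{2k/p}$. Thus $\limsup m(t)\le\eps+\sqrt{2\eta}$. Let $\eta\to0$. \qed

\section{Exact solution on bounded time intervals}\label{s6}

In this section $\alpha\to\theta^2$, where either $\theta=0$, or $\theta>0$ and the sequence is hub-dominated. Write $I_x(t)=\int_0^te^{-(t-u)}x(u)\,du$.

\begin{lemma}\label{field}
Under $Q$, $k/p\to\infty$ in probability. For each $T$, uniformly in $x$ and $t\le T$,
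\[
\varphi_x(t)=m^\circ(t)+\theta I_x(t)+o(1).
\]
\end{lemma}

\begin{proof}
For $\theta=0$, use \eqref{crude} and $Q(k\le\ell p)\le\sqrt{\ell p}\,\rho$. Now let $\theta>0$, so that $p\to\infty$. The first claim follows from (H1) and
\[
Q(k\le\ell p)\le\sqrt D\rho+\sqrt{\ell p}\sum_{k>D}Q(k)k^{-1/2}.
\]

We next evaluate $\E[J(\sigma^x(t)-\sigma^\circ(t))]$. By \eqref{sens} and (H1), heads of degree above $D$ contribute arbitrarily little when $D$ is large. Fix $k\le D$, and note that $\sqrt p\,Q(k)=O(1)$. By \eqref{sens}, with probability $1-O(\rho)$ each of the $k-1$ children follows its trajectory $\sigma_l^\circ$ on $[0,T]$. These trajectories are independent of the couplings and the clock of the head. If the last ring of the head before $t$ is at $u$, then on this event
\[
\sigma^x(t)=\sgn\Big(Jx(u)+\sum_lJ_l\sigma_l^\circ(u)+b\Big).
\]
For fixed signs $s,s_1,\dots,s_{k-1}$, the central limit theorem gives
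\begin{equation}\label{clt}
\E\Big[\frac J{\sqrt p}\sgn\Big(Js+\sum_lJ_ls_l+b\Big)\Big]\longrightarrow s\sqrt{\frac2{\pi k}} .
\end{equation}
Indeed, $\E[Z_1\sgn\sum Z_l]=k^{-1}\E|\sum Z_l|$ for $k$ independent standard normal variables. The last ring has density $e^{-(t-u)}$. If there is no ring, then $\sigma^x=\sigma^\circ$, and the term $J\sigma^\circ/\sqrt p$ has mean $O(p^{-1/2})$ given the clock. So degree $k$ contributes $Q(k)\sqrt{2p/(\pi k)}\,I_x(t)+o(1)$. Sum over $k\le D$ and let $D\to\infty$.
\end{proof}

Apply Chebyshev's inequality to each pair (ring, candidate) of a head. Since $k/p\to\infty$, an input bounded by $p$ is negligible, and we obtain the following rule.

\begin{quote}
(R) Fix $\eta,T>0$. With probability $1-o(1)$, for every input bounded by $p$, at every ring $u\le T$ where its past trajectory $y$ satisfies $|m^\circ(u)+\theta I_y(u)|\ge\eta$, the head takes the sign of $m^\circ(u)+\theta I_y(u)$.
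\end{quote}

Put
\[
M_0(t)=1-(1-\eps)e^{-t},\qquad G(t)=M_0(t)-\theta(1-e^{-t}).
\]
If $\theta\le1$, then $G>0$ everywhere, and we set $t_*=\infty$. If $\theta>1$, then $G$ is positive up to its unique zero $t_*$, where
\[
e^{-t_*}=\frac{\theta-1}{\theta-1+\eps},\qquad M_0(t_*)=\theta(1-e^{-t_*})=m_\infty .
\]
The \emph{ideal trajectory} of a head moves to $+1$ at its first ring if that ring precedes $t_*$, and makes no other change. Its mean is $M(t)=M_0(\min(t,t_*))$, which is the curve in Theorem~\ref{t3}.

\begin{lemma}\label{ideal}
For each $T$, with probability $1-o(1)$ the head follows its ideal trajectory on $[0,T]$ for every input bounded by $p$.
\end{lemma}

\begin{proof}
First let $T<t_*$, and choose $\eta$ with $G\ge4\eta$ on $[0,T]$. Suppose the claim holds on $[0,t_1]$, so that $m^\circ\to M_0$ uniformly there. The functions $m^\circ$ and $M_0$ are Lipschitz with constants $2$ and $1$. So eventually $m^\circ\ge M_0-2\eta$ up to time $\min(t_1+\eta/2,T)$. On this interval, $m^\circ+\theta I_y\ge G-2\eta\ge\eta$ for every $y$. By (R), the head takes the state $+1$ at each ring, and the claim extends. Finitely many steps from $t_1=0$ reach $T$.

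Now let $\theta>1$. By the first part and Lipschitz continuity, $m^\circ(t_*)\to m_\infty$. For $u>t_*$, let $\lambda=1-e^{-(u-t_*)}$. With probability $1-\lambda$, independently of the past, the head does not ring in $(t_*,u]$. Hence
\[
|m^\circ(u)-(1-\lambda)m_\infty|\le\lambda+o(1).
\]
If $y=+1$ on $[t_*,u)$, then $\theta I_y(u)\ge\theta\lambda-(1-\lambda)m_\infty$. If $y\equiv-1$, then $\theta I_y(u)=-\theta\lambda-(1-\lambda)m_\infty$. In both cases,
\[
y(u-)\big(m^\circ(u)+\theta I_y(u)\big)\ge(\theta-1)\lambda-o(1).
\]
Discard the heads that ring within $\eta'$ of $t_*$, an event of probability at most $2\eta'$. By the first part and (R), the others follow their ideal trajectories up to time $T$, outside an event of probability $o(1)$. Let $\eta'\to0$.
\end{proof}

An endpoint of an edge is a head with an input bounded by $p$. So Lemma~\ref{ideal} gives $m(t)\to M(t)$ for each $t$. With $\theta=0$, this is Theorem~\ref{t2}(a).

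\section{Proof of Theorem~\ref{t3}}

Fix a small $\beta>0$. Put $T_0=t_*$ if $\theta>1$, and $T_0=\log(4/\beta)$ otherwise. Call a head \emph{rigid} on $[0,T]$ if its ideal trajectory is constant on $[T_0,\infty)$ and it follows that trajectory on $[0,T]$ for every input bounded by $p$. This event does not involve the coupling $J$ of the branch.

Let $f(T)$ be the probability that the head is not rigid on $[0,T]$. The function $f$ is continuous, because rigidity can be lost only at a ring. By Lemma~\ref{ideal}, $f(T_1)\le\beta/4+o(1)$ for each fixed $T_1$. We will choose $T_1>T_0$ so that, far enough along the sequence,
\begin{equation}\label{boot}
f(T)\le\beta\ \Longrightarrow\ f(T)\le\beta/2\qquad\text{for every }T\ge T_1 .
\end{equation}
Continuity then gives $f\le\beta$ at all times. Hence $\sup_t|m(t)-M(t)|\le2\beta$, which proves the theorem. So assume $f(T)\le\beta$. All error terms below are uniform in $T$.

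\emph{Step 1: mean fields on a frozen vertex.} Let $T_1\le t\le T$. Lemma~\ref{mono} gives
\[
\varphi_+(t)\ge h(t)\ge M(t)-2\beta\ge\eps/2 .
\]
When $\theta>1$ we also need to bound $\varphi_-$. Take a head of degree $k\le D$. With probability at least $(1-D\beta)(1-e^{-T_1})$, it has rung by time $t$ and all its children are rigid. This event, and the ideal trajectories of the children, are independent of the couplings of the head. All other contributions to $R$ are nonnegative, so \eqref{clt} gives
\[
R(t)\ge(1-D\beta)(1-e^{-T_1})\sum_{k\le D}Q(k)\sqrt{\frac{2p}{\pi k}}-o(1).
\]
By (H1), this is at least $(1+\theta)/2$ if we take $D$ large, then $\beta$ small, then $T_1$ large. Thus $\varphi_-(t)\le1-R(t)\le-(\theta-1)/2$.

For $\theta\le1$, an ideal trajectory that is constant on $[T_0,\infty)$ ends at $+1$. So in all cases there is $c_*=c_*(\eps,\theta)>0$ such that
\[
s\varphi_s(t)\ge c_*\qquad(T_1\le t\le T)
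\]
for every possible final value $s$ of such a trajectory.

\emph{Step 2: fluctuations.} A head is rigid and starts at $+1$ with probability at least $1/4$. Apply Lemma~\ref{flips} with $A=p/2$, degree threshold $e^{\rho^{-3}}$ and $V=\sqrt p\,\rho^{-5}e^{\rho^{-3}}$. By (H2), each of $\sigma^+,\sigma^-$ flips more than $V$ times in $[0,T]$ with probability at most $\rho^4$.

Now apply Lemma~\ref{ulln} with $\delta=\rho^2$ to a head with $n\ge\rho^{-8}-1$ branches. The failure probability is at most $C\exp(2\rho^{-3}-c\rho^{-4})\to0$, and the deviation is $4\rho^2n\sqrt p=o(n)$. So, with probability $1-o(1)$,
\[
sF^s(t)\ge(c_*-o(1))n\qquad(T_1\le t\le T).
\]

\emph{Step 3: branches forget the early trajectory.} Let $y$ be deterministic and equal to $s$ after $T_0$. Let $B$ be the event that $Y^y(t)\ne Y^s(t)$ for some $t\ge T_1$. We bound $\E[|J|;B]$.

If the head of the branch has the same trajectory on $[0,T_0]$ under $y$ and under $s$, it has the same trajectory forever. By \eqref{sens} and (H1), heads of degree above $D'$ therefore contribute at most $c_*/16$, for a constant $D'$ that depends on $T_0$ but not on $T_1$.

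Suppose the head has degree at most $D'$ and rings in $(T_0,T_1]$, and that no child $l$ is $|J_l|$-sensitive on $[0,T_1]$. Then the children and their subtrees evolve identically under $y$ and $s$ up to time $T_1$. At its last ring before $T_1$, the head sees the same field in both cases. So the whole branch is in the same state at $T_1$, and $B$ does not occur. These conditions are independent of $J$, so such heads contribute at most
\[
\sqrt p\,Q(k\le D')\big(e^{-(T_1-T_0)}+o(1)\big)\le C\theta\sqrt{D'}\,e^{-(T_1-T_0)}+o(1).
\]
Choosing $T_1$ large gives $\E[|J|;B]\le c_*/8$, uniformly in $y$.

\emph{Conclusion.} By Lemma~\ref{ideal} and (H2), outside an event of probability $\beta/4+o(1)$, a head has three properties. It has $n\ge\rho^{-8}-1$ branches, its ideal trajectory $y$ equals a constant $s$ after $T_0$, and it follows $y$ on $[0,T_1]$ for every input bounded by $p$.

The trajectory $y$ is independent of the branches of this head. By Step 3 and Chebyshev's inequality, $2\sum_l|J_l|\ind_{B_l}\le c_*n/2$ with probability $1-o(1)$. Together with Step 2, this gives
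\[
sF^y(t)\ge(c_*/2-o(1))n>p+1\qquad(T_1\le t\le T).
\]
So the head continues to follow $y$ under every input bounded by $p$, and it is rigid on $[0,T]$. Hence $f(T)\le\beta/4+o(1)$, which proves \eqref{boot}. \qed

\begin{thebibliography}{99}
\bibitem{Hop} J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA 79 (1982) 2554.
\bibitem{AGS} D. J. Amit, H. Gutfreund and H. Sompolinsky, Storing infinite numbers of patterns in a spin-glass model of neural networks, Phys. Rev. Lett. 55 (1985) 1530.
\bibitem{Egu} V. M. Egu\'iluz, D. R. Chialvo, G. A. Cecchi, M. Baliki and A. V. Apkarian, Scale-free brain functional networks, Phys. Rev. Lett. 94 (2005) 018102.
\bibitem{MM} P. N. McGraw and M. Menzinger, Topology and computational performance of attractor neural networks, Phys. Rev. E 68 (2003) 047102.
\bibitem{Tor} J. J. Torres, M. A. Mu\~noz, J. Marro and P. L. Garrido, Influence of topology on the performance of a neural network, arXiv:cond-mat/0310205.
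\bibitem{PC} I. P\'erez Castillo, B. Wemmenhove, J. P. L. Hatchett, A. C. C. Coolen, N. S. Skantzos and T. Nikoletopoulos, Analytic solution of attractor neural networks on scale-free graphs, arXiv:cond-mat/0404018.
\bibitem{ZL} H. Zhou and R. Lipowsky, Activity patterns on random scale-free networks: global dynamics arising from local majority rules, arXiv:cond-mat/0701432.
\bibitem{KPK} D.-H. Kim, J. Park and B. Kahng, Enhanced storage capacity with errors in scale-free Hopfield neural networks: an analytical study, arXiv:1608.01071.
\bibitem{LV} M. L\"owe and F. Vermet, Capacity of an associative memory model on random graph architectures, arXiv:1303.4542.
\bibitem{DGZ} B. Derrida, E. Gardner and A. Zippelius, An exactly solvable asymmetric neural network model, Europhys. Lett. 4 (1987) 167.
\bibitem{NB} I. Neri and D. Boll\'e, The cavity approach to parallel dynamics of Ising spins on a graph, arXiv:0905.3260.
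\bibitem{GDM} E. Gardner, B. Derrida and P. Mottishaw, Zero temperature parallel dynamics for infinite range spin glasses and neural networks, J. Physique 48 (1987) 741.
\bibitem{KM} Y. Kanoria and A. Montanari, Majority dynamics on trees and the dynamic cavity method, Ann. Appl. Probab. 21 (2011) 1694.
\bibitem{Zen} M. Zenari, L. Taffarello, L. Mazzucato, A. Maritan and S. Suweis, Topological origin of the diversity of timescales in recurrent neural circuits, arXiv:2603.04149.
\bibitem{vdH} R. van der Hofstad, Random Graphs and Complex Networks, Volume 2, Cambridge University Press, 2024, Chapters 3 and 4.
\bibitem{Rog} B. A. Rogozin, An estimate for concentration functions, Theory Probab. Appl. 6 (1961) 94.
\bibitem{NNS} S. Nanda, C. M. Newman and D. L. Stein, Dynamics of Ising spin systems at zero temperature, in On Dobrushin's Way, Amer. Math. Soc., 2000, 183.
\bibitem{GNS} R. Gheissari, C. M. Newman and D. L. Stein, Zero-temperature dynamics in the dilute Curie--Weiss model, arXiv:1707.08875.
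\end{thebibliography}
\end{document}
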